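# Tangent Spaces under Multiple Nested Markov Constraints without Density Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested Markov models describe equality constraints that a directed acyclic graph with latent variables places on the observed law. Nabi, Guo and Liu gave a formula for the orthocomplement of the tangent space under one such constraint. They conjectured that, for a graph, the orthocomplement is the closed sum of the constraint-specific ones. We prove this for every graph whose recursive heads have at most two vertices, at every law with a positive density and with fixing weights bounded away from zero and infinity. The number of constraints is arbitrary, fixing may be iterated, and the density need not be bounded above or below. Neither the restriction on heads nor that on weights can be dropped. With a head of three vertices, the conjecture fails at a positive law generated by a latent-variable model, although no weights are involved. With unbounded weights, even the single-constraint formula can fail, whatever moment condition the weights satisfy.

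## 1 Introduction

When some variables of a directed acyclic graph (DAG) are hidden, the observed law obeys conditional independencies and also Verma constraints, which become independencies after reweighting. The nested Markov model of an acyclic directed mixed graph (ADMG) collects both kinds (Richardson et al., 2023). Its tangent space determines how much precision these constraints add to the estimation of a smooth parameter.

Several recent papers study this space. Bhattacharya et al. (2022) treat a class of graphs whose constraints reduce to ordinary independencies. Phung and Shpitser (2026) consider arbitrary lists of ordinary independencies and identify the tangent space with the intersection of the single-constraint tangent spaces. The closest work is that of Nabi, Guo and Liu (2026), hereafter NGL. Their Theorem 1 describes the orthocomplement under one Verma constraint by residualized weighted products. For several constraints they prove one inclusion, conjecture equality, and treat two examples. Wei (2026) has since obtained the tangent space of every ADMG on finite state spaces, by differentiating the parameterization of Evans and Richardson (2019).

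The obstacle on infinite state spaces is nonnegativity. Differentiating the constraints gives linear equations for scores, and one must turn each solution into a path of probability laws. The corrections that restore the constraints are small, but a positive density can be smaller still. Correlated Gaussian variables, for instance, have a joint density that is not comparable to any product density. We show that this obstacle can be overcome for a large class of graphs, and that outside this class it can change the answer.

### Contributions and organization

Our contributions are the following. (i) Theorem 1 extends the formula of NGL from one constraint to sequential lists of constraints with iterated fixing. It needs no bounds on the density, and it shows that every element of the tangent space is a score. (ii) Theorem 2 deduces the conjecture, under bounded weights, for all ADMGs with heads of size at most two. All the examples of NGL are of this kind. (iii) Theorem 3 disproves the conjecture for positive laws when a head has size three. (iv) Theorem 4 shows that no moment condition can replace boundedness of the weights, even for one constraint.

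We borrow several ideas. Paths with a second-order correction are used by NGL. Our correction adapts the procedure of Altschuler et al. (2017) for rounding a matrix to given margins. Hu and Evans (2024) observed that, in maximal ancestral graphs with heads of size at most two, the heads at each vertex are totally ordered. The contrast between two and three vertices has a counterpart for approximately no-signalling correlations (Holenstein, 2009; Lancien and Winter, 2016). It goes back to the fact that consistent pairwise margins need not have a joint law (Vorob'ev, 1962).

Section 2 fixes notation. Section 3 treats sequential constraints. Section 4 turns to graphs and to the counterexamples. Section 5 gives examples and Section 6 concludes. The proofs are in the supplementary materials.

## 2 Review of Background Concepts

### 2.1 Nested Markov models

Let $V$ be a finite set of variables, each with a standard Borel state space and a $\sigma$-finite reference measure. A law is *positive* if it has an almost everywhere positive density for the product measure. All models below consist of positive laws, and identities between densities hold almost everywhere.

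Let $\mathcal G$ be an ADMG on $V$ and let $\mathcal G[R]$ be the subgraph induced by $R$. Its *districts* are its bidirected components. A vertex $w$ is *fixable* in $R$ if its district in $\mathcal G[R]$ contains no proper descendant of $w$ in $\mathcal G[R]$. A set is *reachable* if it arises from $V$ by deleting fixable vertices one at a time. Districts of reachable sets are reachable and are called *intrinsic*. An intrinsic set $S$ has (recursive) *head* $H(S)=S\setminus\mathrm{pa}(S)$ and *tail* $T(S)=\mathrm{pa}(S)$.

We use the factorization form of the nested Markov model $\mathcal P_{\mathcal G}$ (Evans and Richardson, 2019; Richardson et al., 2023). A positive density $q$ belongs to $\mathcal P_{\mathcal G}$ if there are positive functions $\kappa_S$ of $S\cup\mathrm{pa}(S)$, one for each intrinsic set, such that
$$
q=\kappa_V,\qquad \int\kappa_S\,dw=\kappa_{S\setminus w}\quad\text{for all } w\in H(S). \tag{1}
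$$
Here, for reachable $R$, $\kappa_R$ is the product of $\kappa_D$ over the districts $D$ of $\mathcal G[R]$, and $\kappa_\emptyset=1$. It is the kernel obtained by fixing $V\setminus R$.

### 2.2 Semiparametric theory

A path $P_t$ through $P$ has *score* $s\in L^2_0(P)$ if $t^{-1}(\sqrt{p_t/p}-1)\to s/2$ in $L^2(P)$ as $t\to0$ (van der Vaart, 1998, Section 25.3). The tangent space $\Lambda_P$ is the closed span of the scores of paths in the model. Its orthocomplement $\Lambda_P^\perp$ is taken in $L^2_0(P)$. Unmarked expectations are under $P$. We write $P'\asymp P$ when $p'/p$ is bounded away from zero and infinity, and we put $d(P,Q)^2=\int(\sqrt p-\sqrt q)^2$.

## 3 Tangent-Space Geometry of Sequential Constraints

### 3.1 A general formulation of iterated fixing

Let $W\subseteq V$. A *fixing scheme inside $W$* is a finite list of steps that produces, from any positive law $Q$, laws $Q^0=Q,Q^1,\dots,Q^K$ on $V$. Step $k$ has the form
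$$
q^k=q^{k'}\,\frac{\tilde q(R\mid B)}{q^{k'}(R\mid B)},\qquad k'<k, \tag{2}
$$
with $R,B\subseteq W$ disjoint. The numerator is either a known positive conditional density, or a conditional density $q^{k''}(R\mid B')$ with $k''<k$ and $B'\subseteq B$. The output is $Q^K$. The post-fixing law of NGL is the case of one step with $B=\mathrm{mb}(R)$, the Markov blanket of $R$, and a known numerator $\tilde p(R)$.

The scheme has *overlap* at $P$ if $P^k\asymp P$ for every $k$. Let $\mathbb E^k$ denote expectation under $P^k$, and put $D^k_{R\mid B}=\mathbb E^k[\cdot\mid R,B]-\mathbb E^k[\cdot\mid B]$. Define $Ls=s^K$ by
$$
s^0=s,\qquad s^k=s^{k'}-D^{k'}_{R\mid B}s^{k'}+D^{k''}_{R\mid B'}s^{k''}, \tag{3}
$$
omitting the last term when the numerator is known. Under overlap, $L$ is a bounded operator from $L^2_0(P)$ to $L^2_0(P^K)$.

Now partition $V$ into ordered blocks $Y_1,\dots,Y_n$, and let $W_i=Y_1\cup\dots\cup Y_{i-1}$. For each $i$, take a fixing scheme inside $W_i$, with output $Q^{(i)}$ and operator $L_i$. A *sequential model* consists of the positive laws $Q$ satisfying
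$$
X_{ij}\perp\!\!\!\perp Y_i\mid Z_{ij}\quad[Q^{(i)}],\qquad 1\le i\le n,\quad 1\le j\le m_i. \tag{4}
$$
Here $X_{ij}$ and $Z_{ij}$ are disjoint subsets of $W_i$, and $X_{ij}\cup Z_{ij}\subseteq Z_{i,j+1}$ for $j<m_i$. We allow $m_i=0$ and schemes with no steps.

### 3.2 Tangent space characterization

For bounded $f(X_{ij},Z_{ij})$ and $g(Y_i,Z_{ij})$, put
$$
\chi^{ij}_{f,g}=L_i^*\Big[\big(f-\mathbb E^{(i)}[f\mid Z_{ij}]\big)\big(g-\mathbb E^{(i)}[g\mid Z_{ij}]\big)\Big],
$$
where $\mathbb E^{(i)}$ is expectation under $P^{(i)}$ and $L_i^*$ is the adjoint of $L_i$.

**Theorem 1 (Orthocomplement under sequential constraints).** *Let $P$ belong to a sequential model whose schemes have overlap at $P$. Then*
$$
\Lambda_P^\perp=\overline{\operatorname{span}}\,\big\{\chi^{ij}_{f,g}\big\}, \tag{5}
$$
*where $(i,j)$ ranges over the constraints and $f,g$ over bounded functions. Every $s\in\Lambda_P$ is the score of a path in the model of the form $p_t=p(1+ts+t^2r_t)$, with $r_t$ uniformly integrable as $t\to0$.*

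Appendix S2 contains the proof.

**Corollary 1 (One constraint).** *Consider the model $X\perp\!\!\!\perp Y\mid Z\ [\phi_R(p)]$, with $Y$ disjoint from $R$ and from $B=\mathrm{mb}(R)$. Suppose that $\omega=\tilde p(R)/p(R\mid B)$ is bounded away from zero and infinity. Then (5) holds with*
$$
\begin{aligned}
\chi_{f,g}&=\tilde\chi_{f,g}-\mathbb E[\tilde\chi_{f,g}\mid R,B]+\mathbb E[\tilde\chi_{f,g}\mid B],\\
\tilde\chi_{f,g}&=\omega\,\big(f-\mathbb E_{\phi_R}[f\mid Z]\big)\big(g-\mathbb E_{\phi_R}[g\mid Z]\big),
\end{aligned}\tag{6}
$$
*where $\mathbb E_{\phi_R}$ is expectation under the density $\omega p$.*

Formula (6) is that of NGL. The adjoint $L_i^*$ extends their residualization to iterated fixing.

**Remark 1** (*Scope of the hypotheses*). If $R$ takes finitely many values, the condition on $\omega$ says only that the propensities $p(R\mid B)$ are bounded away from zero. Covariates and outcomes may have any positive density. The statement of NGL does not require $Y$ to be disjoint from $R\cup B$. That requirement holds in all their examples, and whenever $Y$ comes after the variables used for fixing.

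### 3.3 Semiparametric efficiency

Let $\varphi$ be any influence function of a parameter. By Theorem 1, the efficient influence function is the residual of $\varphi$ after projection on the right side of (5). Take increasing finite families of directions $\chi^{ij}_{f,g}$ whose union has dense span in that space. The variances of the least-squares residuals then decrease to the efficiency bound. Thus the basis approximation of NGL reaches the bound in the limit under any sequential list of constraints with overlap.

## 4 Extension to Graphs and Its Limits

### 4.1 Heads with at most two vertices

Fix a topological order of $\mathcal G$. If an intrinsic set $S$ has head $\{A,Y\}$, with $A$ before $Y$, define its *stabilized weight*
$$
\omega_S=\frac{\kappa_{S\setminus Y}\,/\,\kappa_{S\setminus\{A,Y\}}}{p(A\mid T(S))}. \tag{7}
$$
The numerator is the post-fixing conditional density of $A$ given the tail.

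**Theorem 2 (Completeness for heads of size at most two).** *Suppose every head of $\mathcal G$ has at most two vertices. Then $\mathcal P_{\mathcal G}$ is a sequential model with single-vertex blocks. Its schemes have overlap at every $P\in\mathcal P_{\mathcal G}$ whose weights (7) are bounded away from zero and infinity. At each such $P$, the conclusions of Theorem 1 hold.*

The proof, in Appendix S3, gives the constraints explicitly. Let $Y$ have predecessors $W$. The intrinsic sets with last vertex $Y$ form a chain $S_0\supset\dots\supset S_m$. Put $F_j=(S_j\cup\mathrm{pa}(S_j))\setminus Y$. The constraints for $Y$ are
$$
Y\perp\!\!\!\perp W\setminus F_0\mid F_0,\qquad Y\perp\!\!\!\perp T(S_j)\setminus F_{j+1}\mid F_{j+1}\quad(j<m), \tag{8}
$$
under the density $p\prod_{j<m}\omega_{S_j}$.

### 4.2 A head with three vertices

Let $\mathcal G_3$ have edges $X_i\to A_i$ for $i=1,2,3$ and $A_i\leftrightarrow A_j$ for $i\ne j$. By (1), its model says that the $X_i$ are independent and that the law of $A_S$ given $X$ depends only on $X_S$, for each $S\subseteq\{1,2,3\}$. Fixing $X_i$ conditions on it, and fixing $A_i$ sums it out. Hence every constraint is an ordinary conditional independence, and no weights are needed.

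Let $\widetilde\Lambda_P^\perp$ be the closed span of the unweighted residual products in (6), taken over *all* conditional independencies that hold throughout $\mathcal P_{\mathcal G_3}$. The conjecture of NGL predicts $\Lambda_P^\perp=\widetilde\Lambda_P^\perp$.

**Theorem 3 (Failure of completeness).** *Let $X_i\in[0,1)$, $A_i\in\{-1,0,1\}$ and $\xi=A_1+A_2+A_3$. There is a law $P\in\mathcal P_{\mathcal G_3}$ with a bounded positive density, generated by a DAG with one latent parent of $A_1,A_2,A_3$, such that*
$$
\xi\in\Lambda_P^\perp\qquad\text{and}\qquad\xi\notin\widetilde\Lambda_P^\perp .
$$
*Moreover, with $\gamma=\log 9/\log 6>1$ and a constant $C$,*
$$
|\mathbb E_Q\xi|\le C\,d(P,Q)^{\gamma}\qquad\text{for all }Q\in\mathcal P_{\mathcal G_3}. \tag{9}
$$

Appendix S4 gives the construction. The efficiency bound for the mean of $\xi$ is therefore zero at $P$, while the conjectured formula gives a positive number.

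**Remark 2** (*Intersections of tangent spaces*). The example also shows that the identity between the tangent space and the intersection of the single-constraint tangent spaces (Phung and Shpitser, 2026, Section 4.2) needs a hypothesis beyond positivity. The influence functions constructed there and by NGL remain valid, but they need not exhaust the class.

### 4.3 Unbounded weights

Consider the graph with edges $Z\to A\to M\to Y$, $Z\to M$ and $A\leftrightarrow Y$. Its model is defined by the single constraint $Z\perp\!\!\!\perp Y\mid M\ [\phi_M(p)]$. Let $Z$ be a positive integer, let $A$ have three values, and let $M$ and $Y$ be binary. Take $\tilde p(M)=1/2$.

**Theorem 4 (No moment condition suffices).** *For every nondecreasing $\Psi:[0,\infty)\to[0,\infty)$, this model contains a positive law $P$, generated by a latent-variable DAG, with the following properties.*

1. *The weight satisfies $\omega\ge1/2$ and $\mathbb E\,\Psi(\omega)<\infty$.*
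2. *The directions (6) are square integrable for all square-integrable $f$ and $g$.*
3. *Their closed span does not contain $\Lambda_P^\perp$.*

The proof is in Appendix S5.

**Remark 3** (*Interior laws*). NGL work at interior laws without specifying a topology. Their explicit regularity conditions are positivity and integrability, and Theorems 3 and 4 address those conditions. Both failures persist under any narrower definition of a regular submodel, since using fewer paths only enlarges $\Lambda_P^\perp$.

## 5 Illustrative Examples

### 5.1 The extended front-door model

Add to the graph of Section 4.3 a covariate $X$ that is a parent of all other vertices. The only head of size two is $\{A,Y\}$, with weight
$$
\omega_{\{A,Y\}}=\frac{p(M\mid X,Z)}{p(M\mid X,Z,A)}.
$$
Theorem 2 applies when $M$ takes finitely many values with propensities bounded away from zero. The other variables may be continuous, unbounded and strongly dependent.

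### 5.2 The Napkin graph

Here $W\to Z\to A\to Y$, $W\leftrightarrow A$ and $W\leftrightarrow Y$. The heads of size two are $\{W,A\}$ and $\{W,Y\}$, with weights
$$
\omega_1=\frac{p(Z)}{p(Z\mid W)},\qquad \omega_2=\frac{\omega_1}{\mathbb E[\omega_1\mid Z,A]}.
$$
Upper and lower bounds on $\omega_1$ therefore suffice.

### 5.3 Models with several constraints

Both multiple-constraint examples of NGL are sequential models as written there. So is any list in which a repeated outcome, or each of several outcomes, satisfies a nested chain of independencies after fixing earlier treatments. For the graph $X_1\to A_1\leftrightarrow A_2\leftarrow X_2$, the weight (7) equals one, so (5) holds at every positive law. Adding a third pair produces $\mathcal G_3$, where it fails.

## 6 Concluding Remarks

With heads of size at most two and bounded weights, differentiating the constraints gives the whole orthocomplement. With larger heads or unbounded weights, nonnegativity can create further first-order restrictions at a law with a positive density. The bound on head size is thus the best possible bound of its kind. It is not a classification of graphs, since some graphs with larger heads also define sequential models. We have not determined all graphs for which (5) always holds, nor the full tangent space in the two counterexamples.

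# Supplementary Materials

## S1 A Calculus of Paths

Write $\rho_t=U(t^2)$ if
$$
\lim_{K\to\infty}\ \limsup_{t\to0}\ t^{-2}\,\mathbb E\big(|\rho_t|-Kt^2\big)_+=0 .
$$
This is what we mean by uniform integrability of $\rho_t/t^2$ as $t\to0$. The class is closed under sums, domination up to a constant, and conditional expectation. It is unchanged when $P$ is replaced by $P'\asymp P$. It contains $t^2h$ for $h\in L^1$, and every family with $\mathbb E|\rho_t|=o(t^2)$. We also have
$$
\mathbb E\big[|\rho_t|;\,|\rho_t|>2Kt^2\big]\le2\,\mathbb E\big(|\rho_t|-Kt^2\big)_+ . \tag{S1}
$$

Let $\psi(x)=\min(x^2,|x|)$. Then $\psi(x+y)\le4\psi(x)+4\psi(y)$, and $\psi$ is within a factor two of a convex function. For $f\ge0$,
$$
(\sqrt f-1)^2\le\psi(f-1)\le6(\sqrt f-1)^2 .
$$

Let $f_t>0$ and $s\in L^2$. We use two notions.

- The family $f_t$ is *differentiable* with derivative $s$ if $(f_t-1)/t\to s$ in probability and $\psi(f_t-1)=U(t^2)$. By Vitali's theorem, this is equivalent to $(\sqrt{f_t}-1)/t\to s/2$ in $L^2$.
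- The family is *tame* with derivative $s$ if $f_t=1+ts+U(t^2)$.

A tame family is differentiable. We apply both terms to a path through its likelihood ratio, and we often omit the subscript $t$.

Suppose $g$ is differentiable, and let $N=\{|g-1|>1/2\}$. On $N$ we have $1+g\le10\,\psi(g-1)$ and $\psi(g-1)>1/4$. Hence (S1) and Cauchy–Schwarz give
$$
\mathbb E[1+g;N]=o(t^2),\qquad \mathbb E[|tu|;N]=o(t^2)\quad\text{for every }u\in L^2. \tag{S2}
$$

**Lemma S1.** *Each statement holds for differentiable families, and also for tame families.*

*(a) If $f$ has derivative $s$, then $g=\mathbb E[f\mid B]$ has derivative $\mathbb E[s\mid B]$.*

*(b) In that case $f/g$ has derivative $s-\mathbb E[s\mid B]$.*

*(c) Let $g$ be a function of $B$ with derivative $u$. Let $h$ have derivative $v$ and satisfy $\mathbb E[h\mid B]=1$. Then $gh$ has derivative $u+v$.*

*Proof.* (a) The tame case is immediate. In the differentiable case, the identity $f-1=2(\sqrt f-1)+(\sqrt f-1)^2$ shows that $(f-1)/t\to s$ in $L^1$. Jensen's inequality gives $\psi(g-1)\le2\,\mathbb E[\psi(f-1)\mid B]$.

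In (b) and (c), convergence in probability is clear. Let $N=\{|g-1|>1/2\}$, an event determined by $B$.

(b) Put $u=s-\mathbb E[s\mid B]$. We have $\mathbb E[|f/g-1|;N]\le2P(N)$. By (S2), the event $N$ contributes $o(t^2)$ in both cases. Off $N$,
$$
\begin{aligned}
|f/g-1|&\le2|f-1|+2|g-1|,\\
|f/g-1-tu|&\le2|f-g-tu|+t^2u^2+\psi(g-1).
\end{aligned}
$$
The first bound proves the differentiable case and the second proves the tame case.

(c) We have $\mathbb E[|gh-1|;N]\le\mathbb E[1+g;N]$, so $N$ again contributes $o(t^2)$. Off $N$,
$$
|gh-1|\le|g-1|+2|h-1|,\qquad |(g-1)(h-1)|\le\psi(g-1)+\psi(h-1).
$$
These bounds prove the two cases. ∎

**Lemma S2.** *Suppose a scheme has overlap at $P$. If $P_t$ is differentiable, respectively tame, with score $s$, then so is $P_t^k$, with score $s^k$.*

*Proof.* Use induction on $k$. By (2),
$$
q^k=q^{k'}(B)\;\tilde q(R\mid B)\;q^{k'}\big(V\setminus(R\cup B)\mid R,B\big).
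$$
Apply Lemma S1(a) and (b) to the likelihood ratios of the three factors. The first has derivative $\mathbb E^{k'}[s^{k'}\mid B]$. The second has derivative zero or $D^{k''}_{R\mid B'}s^{k''}$. The third has derivative $s^{k'}-\mathbb E^{k'}[s^{k'}\mid R,B]$.

By overlap, these statements also hold with $P^k$ as base law. Under $P^k$, the second ratio has mean one given $B$, and the third has mean one given $(R,B)$. Two applications of Lemma S1(c) give (3). ∎

The next lemma imposes two margins exactly while keeping the score.

**Lemma S3.** *Let $\nu$ be a positive law of disjoint sets $A,C,Y$, and take expectations under $\nu$. Let $s\in L^2_0(\nu)$. Let $\alpha_t(A,C)$ and $\beta_t(Y,C)$ be tame likelihood ratios with derivatives $\mathbb E[s\mid A,C]$ and $\mathbb E[s\mid Y,C]$. Assume $\mathbb E[\alpha_t\mid C]=\mathbb E[\beta_t\mid C]$. Then there is a tame family $f_t>0$ with derivative $s$ such that*
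$$
\mathbb E[f_t\mid A,C]=\alpha_t,\qquad\mathbb E[f_t\mid Y,C]=\beta_t .
$$

*Proof.* Start from $f^0=\max(1+ts,1/2)$. It is tame because $0\le f^0-1-ts\le t^2s^2$.

*Removing excess mass.* Put $e=\mathbb E[f^0\mid A,C]$ and $f^1=f^0\min(1,\alpha/e)$. Then
$$
0\le f^0-f^1=(f^0/e)(e-\alpha)_+,\qquad e-\alpha=U(t^2).
$$
Where $f^0\le3/2$ and $e\ge1/2$, the difference $f^0-f^1$ is at most $3|e-\alpha|$. Its integral over the remaining set is at most
$$
\mathbb E[f^0;f^0>3/2]+\mathbb E[e;e<1/2]=o(t^2),
$$
by (S2). So $f^1$ is positive and tame with derivative $s$, and $\mathbb E[f^1\mid A,C]\le\alpha$. Repeat this step with $f^1$, $(Y,C)$ and $\beta$. The result $f^2\le f^1$ is positive and tame with derivative $s$.

*Restoring the margins.* The deficits
$$
\delta_A=\alpha-\mathbb E[f^2\mid A,C],\qquad\delta_Y=\beta-\mathbb E[f^2\mid Y,C]
$$
are nonnegative and $U(t^2)$. They have a common conditional mean $\delta_C$ given $C$. Since $\nu$ is positive, we may define
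$$
J=\frac{\nu(A\mid C)\,\nu(Y\mid C)}{\nu(A,Y\mid C)},\qquad G=\frac{\delta_A\delta_Y}{\delta_C}\,J,
$$
with $G=0$ where $\delta_C=0$. Then $\mathbb EJ=1$, $\mathbb E[G\mid A,C]=\delta_A$ and $\mathbb E[G\mid Y,C]=\delta_Y$. Thus $f=f^2+G$ has the required margins.

*Tameness.* It remains to show $G=U(t^2)$. Fix $\varepsilon>0$. By (S1), there is $K$ such that $\mathbb E[\delta_A;\delta_A>Kt^2]$ and $\mathbb E[\delta_Y;\delta_Y>Kt^2]$ are at most $\varepsilon t^2$ for small $t$. The integral of $G$ over
$$
\{\delta_A>Kt^2\}\cup\{\delta_Y>Kt^2\}\cup\{\delta_C\le\varepsilon t^2\}
$$
is then at most $3\varepsilon t^2$. Off this event, $G\le t^2K^2J/\varepsilon$. Hence
$$
\limsup_{t\to0}t^{-2}\,\mathbb E(G-K't^2)_+\le3\varepsilon+\mathbb E(K^2J/\varepsilon-K')_+ .
$$
Let $K'\to\infty$ and then $\varepsilon\to0$. ∎

## S2 Proofs of Theorem 1 and Corollary 1

For a constraint in (4), drop the indices on the sets and define
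$$
\Pi_{ij}=\mathbb E^{(i)}[\cdot\mid X,Y,Z]-\mathbb E^{(i)}[\cdot\mid X,Z]-\mathbb E^{(i)}[\cdot\mid Y,Z]+\mathbb E^{(i)}[\cdot\mid Z].
$$
The independence makes $\Pi_{ij}$ an orthogonal projection. It maps $fg$ to the residual product that defines $\chi^{ij}_{f,g}$. Bounded products $fg$ span a dense subspace of the square-integrable functions of $(X,Y,Z)$. Therefore the orthocomplement of the right side of (5) is
$$
\mathcal N=\{s\in L^2_0(P):\ \Pi_{ij}L_is=0\text{ for all }i,j\}.
$$

**Every score lies in $\mathcal N$.** Take a path in the model with score $s$, and let $F=p_t^{(i)}/p^{(i)}$. By Lemma S2, $F$ is differentiable with derivative $L_is$. The constraint gives
$$
\mathbb E^{(i)}[F\mid X,Y,Z]\;\mathbb E^{(i)}[F\mid Z]=\mathbb E^{(i)}[F\mid X,Z]\;\mathbb E^{(i)}[F\mid Y,Z].
$$
Subtract one from both sides, divide by $t$, and take limits in probability using Lemma S1(a). This gives $\Pi_{ij}L_is=0$.

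**Every $s\in\mathcal N$ is the score of a tame path.** A scheme inside $W$ leaves the conditional law given $W$ unchanged, and its action on the margin of $W$ depends only on that margin. Correspondingly, (3) gives
$$
Ls=L\,\mathbb E[s\mid W]+s-\mathbb E[s\mid W], \tag{S3}
$$
where the first term is a function of $W$. In particular, the constraints of block $i$ involve only the margin of $W_i\cup Y_i$.

We add one block at a time. Write $W=W_i$ and $Y=Y_i$. Suppose we have a tame path $p_t(W)$ with score $\mathbb E[s\mid W]$ that satisfies the constraints of the earlier blocks. This is vacuous for $i=1$.

Apply scheme $i$ to $p_t(W)$. By Lemma S2, the result $\lambda_t(W)$ is tame with score $\sigma=L_i\mathbb E[s\mid W]$. Let $\nu$ be the margin of $P^{(i)}$ on $W\cup Y$, and put
$$
u=\mathbb E[s\mid W,Y]-\mathbb E[s\mid W],\qquad s^*=\sigma+u .
$$
By (S3), $s^*=\mathbb E^{(i)}[L_is\mid W,Y]$. Hence $\Pi_{ij}s^*=0$ for every $j$. Also $\mathbb E_\nu[s^*\mid W]=\sigma$.

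Let $C$ run through the chain
$$
\emptyset\subseteq Z_{i1}\subseteq Z_{i1}\cup X_{i1}\subseteq Z_{i2}\subseteq\dots\subseteq Z_{im_i}\cup X_{im_i}\subseteq W .
$$
For each $C$ we construct a positive tame path $\nu_t(C,Y)$ through $\nu(C,Y)$. It will have score $\mathbb E_\nu[s^*\mid C,Y]$ and margin $\lambda_t(C)$, and it will have the preceding path as a margin. There are three kinds of step.

1. For $C=\emptyset$, use the normalization of $\max(1+t\,\mathbb E_\nu[s^*\mid Y],1/2)$ as likelihood ratio.

2. To pass from $Z=Z_{ij}$ to $Z\cup X$, where $X=X_{ij}$, set
$$
\nu_t(X,Z,Y)=\nu_t(Z,Y)\,\lambda_t(X\mid Z).
$$
This law satisfies constraint $(i,j)$ and has both required margins. It equals $\nu$ at $t=0$, because $P$ is in the model. By Lemma S1 it is tame, with score
$$
\mathbb E_\nu[s^*\mid Y,Z]+\mathbb E_\nu[s^*\mid X,Z]-\mathbb E_\nu[s^*\mid Z].
$$
This equals $\mathbb E_\nu[s^*\mid X,Y,Z]$ because $\Pi_{ij}s^*=0$.

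3. For any other step, from $C$ to $C\cup A$, apply Lemma S3. Use the score $\mathbb E_\nu[s^*\mid A,C,Y]$ and the margins $\lambda_t(A,C)$ and $\nu_t(C,Y)$. These are tame, have the required scores, and agree on $C$.

We end with a path $\nu_t(W,Y)$ that has margin $\lambda_t(W)$, has score $s^*$, and satisfies all the independencies of block $i$. Set
$$
p_t(W,Y)=p_t(W)\,\nu_t(Y\mid W).
$$
Scheme $i$ maps this law to $\nu_t$, so the constraints of block $i$ hold. By Lemma S1(b), overlap and Lemma S1(c), the path is tame with score $\mathbb E[s\mid W]+u=\mathbb E[s\mid W,Y]$. This completes the induction. Thus $\Lambda_P=\mathcal N$, and Theorem 1 follows. ∎

For Corollary 1, use the blocks $V\setminus Y$ and $Y$. Here $Ls=s-Ds$, where $D=D^0_{R\mid B}$ is self-adjoint in $L^2(P)$. Hence
$$
\mathbb E_{\phi_R}[h\,Ls]=\mathbb E\big[s\,\{\omega h-D(\omega h)\}\big].
$$
So $L^*h=\omega h-D(\omega h)$, which is (6). ∎

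## S3 Proof of Theorem 2

We use induction on the number of vertices. Let $Y$ be the last vertex and $W=V\setminus Y$.

**Intrinsic sets.** A vertex fixable in a set remains fixable in any subset containing it, and $Y$ is always fixable. Hence the intrinsic sets that omit $Y$ are exactly those of $\mathcal G[W]$, with the same heads.

Along a sequence of deletions that retains $Y$, the district of $Y$ changes only when one of its own vertices is deleted. That vertex has no child in the district, so it lies in the head. The head contains $Y$ and at most one other vertex. The intrinsic sets containing $Y$ therefore form a chain $S_0\supset\dots\supset S_m$. Here $S_0$ is the district of $Y$ in $\mathcal G$ and $H(S_m)=\{Y\}$. For $j<m$, we have $H(S_j)=\{A_j,Y\}$, and $S_{j+1}$ is the district of $Y$ in $\mathcal G[S_j\setminus A_j]$. Since $A_j\notin\mathrm{pa}(S_j)$,
$$
F_{j+1}\subseteq T(S_j)\subset T(S_j)\cup\{A_j\}=F_j .
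$$
So the sets in (8), read in reverse order, are nested as (4) requires.

**Kernel equations.** Substitute $\kappa_{S_j}=k_j\,\kappa_{S_j\setminus Y}$ in (1), and put
$$
r_j=\kappa_{S_j\setminus Y}\,/\,\kappa_{S_j\setminus\{A_j,Y\}} .
$$
Then $\kappa_V=k_0\kappa_W$ and $\kappa_{S_j\setminus A_j}=k_{j+1}\kappa_{S_j\setminus\{A_j,Y\}}$. The equation for integrating $Y$ out of $\kappa_{S_j}$ says that $k_j$ is a conditional density of $Y$ given $F_j$.

It follows that $Q\in\mathcal P_{\mathcal G}$ if and only if its margin on $W$ lies in $\mathcal P_{\mathcal G[W]}$ and there are positive conditional densities $k_j(Y\mid F_j)$ with
$$
q(Y\mid W)=k_0,\qquad\int k_j\,r_j\,dA_j=k_{j+1}\quad(j<m). \tag{S4}
$$
The $r_j$ are determined by the margin on $W$.

**The scheme.** We add one property to the induction. If $S$ is intrinsic with last vertex $Y'$, and the margin of $Q$ up to $Y'$ is nested Markov, then the output $Q^{(Y')}$ of the scheme for $Y'$ satisfies
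$$
q^{(Y')}\big(H(S)\mid T(S)\big)=\kappa_S/\kappa_{S\setminus H(S)} . \tag{S5}
$$

Let $S'$ be the district of $A_j$ in $\mathcal G[S_j\setminus Y]$, and let $Y'$ be its last vertex. Then $A_j\in H(S')$ and $r_j=\kappa_{S'}/\kappa_{S'\setminus A_j}$. The function $\kappa_{S'\setminus H(S')}$ does not involve $A_j$. So whenever the margin on $W$ is nested Markov, (S5) gives
$$
r_j=q^{(Y')}(A_j\mid B'),\qquad B'=(S'\cup\mathrm{pa}(S'))\setminus A_j\subseteq T(S_j).
$$
This conditional density is an admissible numerator in (2).

If $m=0$, use the empty scheme. Otherwise first run the schemes of the earlier vertices. Then, starting again from $Q$, replace the conditional density of $A_j$ given $T(S_j)$ by this numerator, for $j=m-1,\dots,0$.

The weight accumulated before step $j$ is a function of $F_{j+1}\subseteq T(S_j)$. The denominator at step $j$ is therefore $q(A_j\mid T(S_j))$. At $P$, the accumulated weights are partial products of the $\omega_{S_j}$, which proves overlap.

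Later steps do not change the margin of $F_j$. So for $Q$ with a nested Markov margin on $W$, the output satisfies
$$
q^{(Y)}(A_j\mid T(S_j))=r_j,\qquad q^{(Y)}(Y\mid W)=q(Y\mid W).
$$
Consequently
$$
q^{(Y)}(Y\mid T(S_j))=\int q^{(Y)}(Y\mid F_j)\,r_j\,dA_j .
$$
By induction on $j$, (S4) is equivalent to (8) under $Q^{(Y)}$, and then $k_j=q^{(Y)}(Y\mid F_j)$.

Finally, (S5) holds for the sets $S_j$, because $k_jr_j=\kappa_{S_j}/\kappa_{S_j\setminus\{A_j,Y\}}$ for $j<m$ and $k_m=\kappa_{S_m}/\kappa_{S_m\setminus Y}$. ∎

## S4 Proof of Theorem 3

Both counterexamples use the following bound.

**Lemma S4.** *Let $P,Q$ be positive laws, $d=d(P,Q)$, and let $R,B$ be disjoint. Then*
$$
\mathbb E_P\int\Big(\sqrt{q(r\mid B)}-\sqrt{p(r\mid B)}\Big)^2dr\le4d^2 .
$$
*For every event $E$ determined by $(R,B)$, we have $\mathbb E_P[Q(E\mid B)]\le2P(E)+8d^2$.*

*Proof.* Marginalization does not increase $d$. So both $p(b)q(r\mid b)$ and $p(b,r)$ are within distance $d$ of $q(b,r)$, and the triangle inequality gives the first claim. The second follows from $x\le2y+2(\sqrt x-\sqrt y)^2$. ∎

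**The law.** An interval of *level* $\ell$ is a dyadic subinterval of $[0,1)$ of length $2^{-\ell}$. The latent variable consists of a level $\Gamma\ge0$, with $P(\Gamma\ge\ell)=3^{-\ell}$, and independent uniform bijections
$$
\pi_I:\{1,2,3\}\to\{-1,0,1\},
$$
one for each interval $I$ of level $\Gamma$. Independently, let $X_1,X_2,X_3$ be independent and uniform. Put $A_i=\pi_I(i)$, where $I$ is the interval of level $\Gamma$ containing $X_i$.

The density is $p(x,a)=p(a\mid x)\le1$. If the $x_i$ are distinct, then with positive probability they lie in different intervals of level $\Gamma$. The $A_i$ are then independent and uniform. So $P$ is positive, and it lies in $\mathcal P_{\mathcal G_3}$ by construction. Also $\mathbb E[A_i\mid X_i]=0$.

If $x_i$ and $x_j$ share an interval of level $\ell$, then $A_i=A_j$ requires $\Gamma>\ell$. Thus
$$
P(A_i=A_j\mid x_i,x_j)\le3^{-\ell-1}. \tag{S6}
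$$

**Proof of (9).** Let $Q\in\mathcal P_{\mathcal G_3}$ and $d=d(P,Q)>0$. Put $m_i(x_i)=\mathbb E_Q[A_i\mid x_i]$. Three distinct values in $\{-1,0,1\}$ sum to zero, so $|\xi|\le2\sum_{i<j}1\{A_i=A_j\}$. Taking expectations under $Q$ given $X=x$, and using the constraints, we get
$$
\Big|\sum_im_i(x_i)\Big|\le2\sum_{i<j}Q(A_i=A_j\mid x_i,x_j).
$$

Choose an interval $I$ of level $\ell$ uniformly, and average this inequality over $x\in I^3$. Each $x_i$ is then uniform on $[0,1)$. Each pair has density $2^\ell$ on the set of pairs sharing an interval of level $\ell$, a set of measure $2^{-\ell}$. Lemma S4 and (S6) give
$$
\Big|\sum_i\int_0^1m_i\Big|\le6\cdot2^\ell\big(2\cdot2^{-\ell}3^{-\ell-1}+8d^2\big)=4\cdot3^{-\ell}+48\cdot2^\ell d^2 .
$$

Let $q_i$ be the density of $X_i$ under $Q$. Since $\mathbb E_P[A_i\mid X_i]=0$, Cauchy–Schwarz and Lemma S4 give $\|m_i\|_{L^2[0,1)}\le4d$. We also have $|m_i|\le1$ and $|q_i-1|\le(\sqrt{q_i}-1)^2+2|\sqrt{q_i}-1|$. Hence $|\int m_i(q_i-1)|\le9d^2$. As $\mathbb E_Q\xi=\sum_i\int m_iq_i$,
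$$
|\mathbb E_Q\xi|\le4\cdot3^{-\ell}+75\cdot2^\ell d^2 .
$$
Choose $\ell\ge0$ with $6^{-\ell}\le d^2<6^{1-\ell}$. The right side is then at most $454\cdot3^{-\ell}\le454\,d^\gamma$, which proves (9).

Along a path with score $s$, we have $d(P,P_t)=O(|t|)$. Since $\xi$ is bounded, $\mathbb E_{P_t}\xi=t\,\mathbb E[\xi s]+o(t)$. Thus (9) forces $\mathbb E[\xi s]=0$, and $\xi\in\Lambda_P^\perp$.

**A solution of the linearized constraints.** For $\{i,j,k\}=\{1,2,3\}$, define a function on $\{-1,0,1\}^3$ by
$$
v_k(a)=\begin{cases}-a_k,&a_1,a_2,a_3\text{ distinct},\\ a_i+2a_k,&a_i=a_j\ne a_k,\\0,&\text{otherwise.}\end{cases}
$$
Every two-way margin of $v_k$, evaluated at $(b,c)$, equals $(b+c)1\{b\ne c\}$. There are four cases.

- At $(a_i,a_j)=(b,c)$ with $b\ne c$, the only nonzero term is $-a_k=b+c$.
- At $a_i=a_j=b$, the margin is $\sum_{c\ne b}(b+2c)=0$.
- At $(a_i,a_k)=(b,c)$ with $b\ne c$, it is $(b+2c)-c=b+c$.
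- At $a_i=a_k$, every term is zero.

So each one-way margin at $b$ equals $b$, and the total sum is zero. None of these margins depends on $k$.

Let $N(x)\ge1$ be the first level at which $x_1,x_2,x_3$ do not all share an interval. Then $P(N=n)\le4^{1-n}$. At that level exactly two coordinates, say $x_j$ and $x_k$ with $j<k$, share an interval. Define
$$
v(x,a)=v_k(a),\qquad s=v/p .
$$

Given $X=x$ and $\Gamma=N(x)$, the vector $A$ is uniform on the 18 points with $a_j\ne a_k$. These points include the support of $v_k$. Since $P(\Gamma=n)=2\cdot3^{-n-1}$, we have $p(a\mid x)\ge3^{-N(x)}/27$ on that support. As $|v|\le2$,
$$
\mathbb E[s^2]=\int\sum_a\frac{v^2}{p}\,dx\le C'\sum_{n\ge1}4^{-n}3^n<\infty
$$
for a constant $C'$. The margins of $v$ give
$$
\mathbb E[s]=0,\qquad\mathbb E[s\xi]=3\sum_bb^2=6 .
$$

It remains to show $s\perp\widetilde\Lambda_P^\perp$. For $0<u<1$ and $|t|<u/54$, the function
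$$
p_{u,t}=(1-u)p+u/27+tv
$$
is a positive density. It lies in $\mathcal P_{\mathcal G_3}$, because the proper margins of $v(x,\cdot)$ do not depend on $x$.

Let $B\perp\!\!\!\perp C\mid D$ hold throughout the model. Then
$$
p_{u,t}(B,C,D)\,p_{u,t}(D)=p_{u,t}(B,D)\,p_{u,t}(C,D).
$$
Outside one null set, this holds for all rational $(u,t)$ in the stated range. It is therefore an identity of polynomials in $(u,t)$. Take the coefficient of $t$ at $u=0$, and divide by $p(B,C,D)p(D)=p(B,D)p(C,D)$. The result is
$$
\mathbb E[s\mid B,C,D]-\mathbb E[s\mid B,D]-\mathbb E[s\mid C,D]+\mathbb E[s\mid D]=0 .
$$
So $s$ is orthogonal to every residual product of this independence. Hence $s\perp\widetilde\Lambda_P^\perp$. Since $\mathbb E[s\xi]=6$, we conclude that $\xi\notin\widetilde\Lambda_P^\perp$. ∎

## S5 Proof of Theorem 4

**The law.** Let $P(Z=j)=\delta_j$, where $\delta_j$ is proportional to $2^{-j}/(1+\Psi(j^3))$. Put $c_j=\delta_j/(4j)$. Let the latent variable $U$ be a fair bit independent of $Z$, and set $Y=U$. Given $U$ and $Z=j$, let
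$$
A=\begin{cases}U&\text{with probability }1-2c_j,\\1-U&\text{with probability }c_j,\\ *&\text{with probability }c_j.\end{cases}
$$
Given $Z=j$, $A$ and $U$, let $M=1$ with probability $1/2$ if $A\ne*$, and with probability $1/(2j^3)$ if $A=*$.

Every cell has positive probability, and $\sum_ap(y\mid j,a,m)\,p(a\mid j)=1/2$. So $P$ is in the model.

On $\{Z=j\}$ we have $1/2\le\omega\le j^3$, which proves property 1. Moreover $\mathbb E[\omega^2\mid Z=j]\le1+c_jj^3/2$ is bounded in $j$, and $p(m\mid j)\ge3/8$. Since $M$ and $Y$ are binary, property 2 follows.

**An element of $\Lambda_P^\perp$.** For any positive $Q$, define
$$
\theta(Q)=\sum_aq(a\mid Z=1)\big\{q(Y=1\mid Z=1,a,M=1)-q(Y=1\mid Z=1,a,M=0)\big\}.
$$
This is a smooth function of twelve cell probabilities, and $\theta(P)=0$. So there is a bounded $\varphi\in L^2_0(P)$ such that $\theta(P_t)=t\,\mathbb E[\varphi s]+o(t)$ along every path with score $s$.

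For $Q$ in the model, $\mu_m=\sum_aq(a\mid j)\,q(Y=1\mid j,a,m)$ does not depend on $j$, and $\theta(Q)=\mu_1-\mu_0$. For every $j$,
$$
|\mu_m-q(A=1\mid j)|\le q(A=*\mid j)+\sum_{a\in\{0,1\}}q(Y\ne a\mid j,a,m).
$$
Under $P$, the event $\{Z=j,A=*\}$ has probability $\delta_jc_j$. For $a\in\{0,1\}$, the cell $(j,a,m)$ has probability at least $\delta_j/8$, and its part with $Y\ne a$ has probability $\delta_jc_j/4$. Applying Lemma S4 to each term gives
$$
|\theta(Q)|\le C\big\{c_j+d(P,Q)^2/\delta_j\big\}\qquad\text{for all }j,
$$
with an absolute constant $C$.

Take a differentiable path in the model and evaluate it at $t_j=\delta_j/\sqrt j$. Then $t_j\to0$ and $|\theta(P_{t_j})|/t_j=O(j^{-1/2})$. So the derivative of $\theta$ along the path is zero. Hence $\varphi\in\Lambda_P^\perp$.

**This element is missed by (6).** Put
$$
s=\frac{2(2Y-1)}{c_Z}\,1\{A=*,\,M=1\}.
$$
Then $\mathbb E[s\mid Z,A,M]=0$ and $\mathbb E[s^2]=\sum_j8/j^2<\infty$. Multiplying the cells with $Z=1$ by $1+ts$ changes $\theta$ by exactly $t$. Therefore $\mathbb E[\varphi s]=1$.

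Under the post-fixing law, $Z$ and $M$ are independent. So the residual $\bar f=f-\mathbb E_{\phi_M}[f\mid M]$ satisfies $\sum_j\delta_j\bar f(j,1)=0$. The last two terms of $\chi_{f,g}$ are functions of $(Z,A,M)$ and are orthogonal to $s$. Writing $g=g(M,Y)$, we obtain
$$
\mathbb E[\chi_{f,g}\,s]=\mathbb E[\tilde\chi_{f,g}\,s]=\tfrac12\{g(1,1)-g(1,0)\}\sum_j\delta_j\bar f(j,1)=0 .
$$
Thus $s$ is orthogonal to every direction (6) but not to $\varphi$. So $\varphi$ lies outside their closed span, which proves property 3. ∎
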